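# Relative Entropy Bounds and Generic Exact Exponents for Stationary Points in Sample Average Approximation of CVaR-Approximated Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Xu and Wang proved exponential convergence, with an unspecified exponent, of the stationary points of the sample average approximation (SAA) of a CVaR-approximated joint chance constrained problem. They assumed a continuous distribution with bounded support, second order smoothness and transversality. We prove exponential convergence for continuously differentiable nonconvex data under exponential moment conditions, and we identify the exponent as a minimal relative entropy. For approximately stationary points, our upper and lower exponents match up to an arbitrarily small change of the tolerance. If the gradients are Lipschitz, the exponent is also exact for the decision components of exact KKT points. This holds for all but countably many accuracies, outside a meagre set of quadratic perturbations of the problem. Finally, consider bounded data with Lipschitz gradients, a linear error bound and tail level $\alpha\le1/2$. Accuracy $\epsilon$ with confidence $1-p$ in dimension $n$ is reached with $O((n\ln(1/\epsilon)+\ln(1/p))/(\alpha\epsilon^2))$ samples. For $n\ge3$ and small $\epsilon,p$, SAA needs this many in the worst case.

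**Keywords** Joint chance constraints · CVaR · Stationary point · Exponential convergence · Relative entropy · Sample size

## 1 Introduction

A joint chance constraint is often replaced by a constraint on the Conditional Value at Risk (CVaR) [2, 3], which is then estimated from a sample. Without convexity, a solver can only be expected to return a stationary point of the sampled problem. One therefore wants to know how likely such a point is to be far from the true stationary set.

Sun, Xu and Wang [1, Theorem 4.3] showed that the probability of a deviation $\epsilon$ is at most $c(\epsilon)e^{-N\beta(\epsilon)}$. Their proof uses uniform convergence of subdifferentials under calmness conditions [4, 5]. It requires a continuous distribution with bounded support, twice differentiable constraints, transversality at ties, and bounded multipliers. The exponent is not determined, and discrete distributions and the proof of a sample size estimate are left to the reader.

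Qualitative convergence is known in great generality [6, 7]. However, Tian and Royset [8] showed that uniform convergence of subdifferentials can fail for a maximum of two smooth functions. It holds under Vapnik–Chervonenkis, separability or definability conditions [9, 10]. The closest quantitative result without such conditions is that of Davis and Drusvyatskiy [11], who obtain graphical rates for weakly convex objectives. Their bound grows with the Lipschitz constant of the integrand, which here is of order $1/\alpha$. It thus gives sample sizes of order $\alpha^{-2}$, and it does not identify the exponent.

The order $\alpha^{-1}$ is known for estimating the *value* of CVaR; see [12, 13]. Value estimates also drive the analyses of CVaR constraints in [14] and of CVaR-based variational inequalities in [15]. Exact exponents for M-estimators are studied in [16].

We strengthen [1, Theorem 4.3] in three ways, always under the exponential moment conditions of Assumption 2.1.

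1. We remove continuity of the distribution, bounded support, second order smoothness and transversality. The exponent we obtain is the best one that survives an arbitrarily small solver tolerance (Theorem 4.2 and Corollary 4.1).
2. For Lipschitz gradients, we compute the large deviation limit for the decision components of exact KKT points. This holds for generic problems, in the sense of Baire category, and all but countably many $\epsilon$. No constraint qualification or multiplier bound is needed (Theorem 4.3).
3. For $\alpha\le1/2$ and under a linear error bound, we give an explicit exponent, which for bounded data cannot be improved. For bounded data with Lipschitz gradients, we also obtain a sample size of optimal order when $n\ge3$ (Sects. 5 and 6).

The main tool is Theorem 4.1. It says that, with probability at least $1-Ce^{-Nt}$, every sampled stationary point is close to a nearly stationary point under *some* distribution of relative entropy at most $t$. Its proof combines Csiszár's inequality for convex sets of measures [17] with the max-function and Ekeland-type penalty familiar from Clarke's proof of the multiplier rule [18]. The category argument for Theorem 4.3 follows the idea of Fort's essential fixed points [20]. Example 6.3 borrows from [8] the device of independent random bumps.

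Section 2 sets up the problem and Sect. 3 treats optimality conditions. Section 4 contains the convergence theorems, Sect. 5 the explicit bounds, and Sect. 6 the examples. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $d(x,A)$ for Euclidean distance and $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$, with $d(x,\emptyset)=\inf\emptyset=\infty$. The closed ball is $B(x,r)$, the Clarke subdifferential is $\partial$, and the normal cone is $\mathcal N_X$.

The random vector $\xi$ has law $P$ and support $\Xi$. The empirical measure of $N$ independent copies is $P_N$. Expectation under $Q$ is $\mathbb E_Q$. The subscript $P$ is omitted and the subscript $P_N$ is shortened to $N$.

We write $\mathrm{KL}(Q)$ for the relative entropy of $Q$ with respect to $P$, and $\mathrm{kl}(q\|p)$ for that of two Bernoulli laws. Put
$$\mathcal Q_t:=\{Q:\mathrm{KL}(Q)\le t\},\qquad \mathcal E_t[Y]:=\sup_{Q\in\mathcal Q_t}\mathbb E_Q[Y].$$
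The latter is the entropic value at risk [21]. If an event is not known to be measurable, upper bounds refer to outer probability and lower bounds to inner probability.

### 2.2 Problem Statement

Let $X\subset\mathbb R^n$ be nonempty, convex and compact, and let $\alpha\in(0,1)$. Let $f$ and $c_i(\cdot,\xi)$, $i=1,\dots,m$, be continuously differentiable on $\mathbb R^n$, with $c_i$ measurable in $\xi$. Put $c:=\max_ic_i$. Under a distribution $Q$, the CVaR approximation of the constraint $Q\{c(x,\xi)\le0\}\ge1-\alpha$ leads to
$$\min_{(x,\eta)\in X\times\mathbb R}f(x)\quad\text{s.t.}\quad H_Q(x,\eta):=\eta+\frac1\alpha\mathbb E_Q[(c(x,\xi)-\eta)_+]\le0.\tag{1}$$
The true problem has $Q=P$ and the SAA problem has $Q=P_N$. The CVaR itself is $\rho_Q(x):=\min_\eta H_Q(x,\eta)$.

Fix a bounded open convex set $U\supset X$, and let
$$\omega_r(\xi):=\max_i\sup\{\|\nabla_xc_i(x,\xi)-\nabla_xc_i(y,\xi)\|:x,y\in U,\ \|x-y\|\le r\}.$$

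**Assumption 2.1** (a) There are a measurable $\kappa\ge1$ and $\sigma>0$ such that $\mathbb E[e^{\kappa/\sigma}]\le2$ and $|c_i(x,\xi)|,\|\nabla_xc_i(x,\xi)\|\le\kappa(\xi)$ on $U\times\Xi$. (b) For each $s>0$ there is $r>0$ with $\mathbb E[e^{s\omega_r}]<\infty$.

This assumption is in force throughout. Part (b) is automatic if $\kappa$ has all exponential moments, or if $\omega_r\le\kappa r$. The hypotheses of [1, Theorem 4.3] give a constant $\kappa$. The assumption also covers, on any compact convex $X$, the Gaussian test problem of [1, Sect. 6], whose support is unbounded.

Call $Q$ *admissible* if $\mathbb E_Q[\kappa]<\infty$. Only such $Q$ are considered. Since $(c-\eta)_+\ge\max\{0,-\kappa-\eta\}$,
$$H_Q(x,\eta)\le1\quad\Longrightarrow\quad-\frac{\alpha+\mathbb E_Q[\kappa]}{1-\alpha}\le\eta\le1.\tag{2}$$

Let $\mathcal Y$ be the class of measurable $Y$ with $|Y|/\kappa$ bounded. The following standard facts are proved in the Appendix.

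**Lemma 2.1**

(i) *If $\mathrm{KL}(Q)<\infty$, then $Q$ is admissible, and for $Y\in\mathcal Y$ and $s>0$,*
$$\mathbb E_Q[Y]\le s^{-1}\big(\mathrm{KL}(Q)+\ln\mathbb E[e^{sY}]\big).\tag{3}$$
*Moreover, $\mathcal E_t[\kappa]<\infty$, and $\mathcal E_t[\omega_r]\to0$ as $r\downarrow0$. If $\mathrm{KL}(Q_k)\to0$, then $\mathbb E_{Q_k}[Y]\to\mathbb E[Y]$.*

(ii) *Let $\mathcal C$ be the set of admissible $Q$ satisfying countably many given strict or weak inequalities between $\mathbb E_Q[Y_j]$ and constants, with $Y_j\in\mathcal Y$. If $\mathcal C\cap\mathcal Q_t=\emptyset$, then $\mathrm{Prob}\{P_N\in\mathcal C\}\le e^{-Nt}$.*

(iii) *If $Q^N(E)>0$, then $P^N(E)\ge\exp\big(-(N\,\mathrm{KL}(Q)+\ln2)/Q^N(E)\big)$.*

## 3 Optimality Conditions

### 3.1 Optimality Conditions Under a General Distribution

A *tail weight* for $Q$ at $x$ is a measurable $\theta:\Xi\to[0,1]$ with $\mathbb E_Q[\theta]=\alpha$ such that, for some threshold $\eta$, we have $\theta=1$ on $\{c(x,\cdot)>\eta\}$ and $\theta=0$ on $\{c(x,\cdot)<\eta\}$. One is obtained by taking a $(1-\alpha)$-quantile as threshold and a suitable constant on ties. Define
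$$D_Q(x):=\{\alpha^{-1}\mathbb E_Q[\theta\zeta]:\ \theta\text{ a tail weight},\ \zeta(\xi)\in\partial_xc(x,\xi)\text{ measurable}\}.$$

Fix $\bar\lambda\in(0,1]$, which will bound the normalized multiplier, and put
$$\Pi(a_1,a_2):=\max_{0\le\lambda\le\bar\lambda}\{(1-\lambda)a_1+\lambda a_2\}.$$
This function is nondecreasing in each argument and commutes with adding a constant to both arguments.

**Proposition 3.1** *Let $Q$ be admissible and $x\in U$.*

(i) *$\rho_Q(x)$ is the maximum of $\alpha^{-1}\mathbb E_Q[\theta c(x,\cdot)]$ over $0\le\theta\le1$ with $\mathbb E_Q[\theta]=\alpha$, and every tail weight attains it. Thus $\rho_Q$ is Lipschitz with constant $\mathbb E_Q[\kappa]/\alpha$. Moreover, $(w,0)\in\partial H_Q(x,\eta)$ iff $H_Q(x,\eta)=\rho_Q(x)$ and $w\in D_Q(x)$.*

(ii) *If $w=\alpha^{-1}\mathbb E_Q[\theta\zeta]\in D_Q(x)$ and $y\in U\cap B(x,r)$, then*
$$\rho_Q(y)\ge\rho_Q(x)+w^T(y-x)-\alpha^{-1}\mathbb E_Q[\theta\omega_r]\,\|y-x\|.\tag{4}$$

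(iii) *Let $a\in\mathbb R$ and let $\varphi$ be finite and convex. If $x$ locally minimizes $\Pi(f-a,\rho_Q)+\varphi$ on $X$, then there are $\lambda\in[0,\bar\lambda]$ and $w\in D_Q(x)$ with*
$$0\in(1-\lambda)\nabla f(x)+\lambda w+\partial\varphi(x)+\mathcal N_X(x),$$
*and $\rho_Q(x)\ge f(x)-a$ if $\lambda>0$.*

*Proof* Part (i). For $0\le\theta\le1$ with $\mathbb E_Q[\theta]=\alpha$,
$$H_Q(x,\eta)-\alpha^{-1}\mathbb E_Q[\theta c]=\alpha^{-1}\mathbb E_Q[(c-\eta)_+-\theta(c-\eta)]\ge0.$$
Equality holds iff $\theta$ has threshold $\eta$ up to a $Q$-null set. This proves the formula. It also shows that every minimizing $\eta$ is, almost surely, a threshold of every tail weight.

The integrand $(c-\eta)_+$ is a maximum of smooth functions, so it is Clarke regular. Its subgradients are the vectors $\theta(\zeta,-1)$, where $\zeta\in\partial_xc$ and $\theta$ is a subgradient of $(\cdot)_+$ at $c-\eta$. For regular integrands with an integrable Lipschitz constant, subdifferential and expectation commute [18, Theorem 2.7.2]. Hence $\partial H_Q(x,\eta)$ consists of the vectors $(\alpha^{-1}\mathbb E_Q[\theta\zeta],1-\alpha^{-1}\mathbb E_Q[\theta])$ formed from measurable selections. The last claim follows.

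Part (ii). The mean value theorem for the active $c_i$ gives $c(y,\xi)\ge c(x,\xi)+\zeta^T(y-x)-\omega_r\|y-x\|$. Multiply by $\theta/\alpha$, integrate, and use (i).

Part (iii). Let $\eta$ minimize $H_Q(x,\cdot)$. Then $(x,\eta)$ locally minimizes
$$\max\{f-a,\ (1-\bar\lambda)(f-a)+\bar\lambda H_Q\}+\varphi$$
on $X\times\mathbb R$. Apply the sum, maximum and Fermat rules [18, Sects. 2.3–2.4]. If the weight $\lambda$ on $\partial H_Q$ is positive, then the second term of the maximum is active and the subgradient has zero $\eta$-component. Now use (i). □

**Definition 3.1** Let $\gamma\ge0$. A point $z=(x,\eta)\in X\times\mathbb R$ is *$\gamma$-stationary under $Q$* if there are $\lambda\in[0,\bar\lambda]$ and $w\in D_Q(x)$ with
$$d\big(0,(1-\lambda)\nabla f(x)+\lambda w+\mathcal N_X(x)\big)\le\gamma,\qquad H_Q(z)\le\gamma,\qquad\rho_Q(x)\ge-\gamma\ \text{ if }\lambda>0.\tag{5}$$
These points form the set $Z_Q^\gamma$, with projection $X_Q^\gamma$ on $X$. We put $Z^*:=Z_P^0$ and $X^*:=X_P^0$.

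The set $X_Q^\gamma$ is described by (5) with $\rho_Q(x)$ in place of $H_Q(z)$.

By Proposition 3.1(i), conditions (5) with $\gamma=0$ and $\lambda<1$ are exactly the KKT conditions of (1), with multiplier $\lambda/(1-\lambda)$. The weak KKT conditions of [1] are the same, by the interchange used above. So for $\bar\lambda<1$, $Z_Q^0$ consists of the KKT points having a multiplier at most $\bar\lambda/(1-\bar\lambda)$. For $\bar\lambda=1$ it consists of all Fritz John points.

### 3.2 Optimality Conditions of the SAA Problem

We compare optimality conditions under two distributions by nesting their tail weights.

**Lemma 3.1** *If $\theta$ is a tail weight for $Q$ at $x$, then every $Q'$ has a tail weight $\theta'$ at $x$ with either $\theta'\ge\theta$ everywhere or $\theta'\le\theta$ everywhere.*

*Proof* Let $\eta$ be a threshold of $\theta$, and suppose $\mathbb E_{Q'}[\theta]\le\alpha$. If $Q'\{c\ge\eta\}\ge\alpha$, a convex combination of $\theta$ and $\mathbf 1_{\{c\ge\eta\}}$ works. Otherwise every tail weight for $Q'$ has threshold below $\eta$, and so dominates $\theta$. The case $\mathbb E_{Q'}[\theta]>\alpha$ is symmetric, using $\mathbf 1_{\{c>\eta\}}$. □

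**Proposition 3.2** *Let the sample be drawn from an admissible $Q$. Fix $z=(x,\eta)\in X\times\mathbb R$, $w\in D_Q(x)$ and $\delta>0$. There are events $E_N$ with $Q^N(E_N)\to1$ on which*
$$|\rho_N(x)-\rho_Q(x)|\le\delta,\qquad d(w,D_N(x))\le\delta,\qquad|H_N(z)-H_Q(z)|\le\delta.$$
*If $\kappa\le M$, $\alpha\le1/2$ and $H_Q(z)\le1$, then one can have $Q^N(E_N)\ge1-24M^2/(\alpha N\delta^2)$.*

*Proof* Write $w=\alpha^{-1}\mathbb E_Q[\theta\zeta]$. Lemma 3.1 gives a tail weight $\theta'$ for $P_N$ with $\mathbb E_N|\theta'-\theta|=|\mathbb E_N[\theta]-\alpha|$. For $Y=c(x,\cdot)$ or $Y=\zeta$, and any $b\ge0$,
$$\|\mathbb E_N[\theta'Y]-\mathbb E_Q[\theta Y]\|\le\|\mathbb E_N[\theta Y]-\mathbb E_Q[\theta Y]\|+b|\mathbb E_N[\theta]-\alpha|+\mathbb E_N[(\kappa-b)_+].$$
Choose $b$ with $\mathbb E_Q[(\kappa-b)_+]<\alpha\delta$. Let $E_N$ be the event that both right-hand sides are at most $\alpha\delta$ and that $|H_N(z)-H_Q(z)|\le\delta$. The law of large numbers proves the first claim.

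For the second, take $b=M$. Each right-hand side has second moment at most $4M^2\alpha/N$. By (2), $\eta\ge-3M$. So $(c-\eta)_+$ is at most $4M$ and has mean at most $\alpha(1-\eta)\le4\alpha M$. Hence $H_N(z)$ has variance at most $16M^2/(\alpha N)$. Apply Chebyshev's inequality three times. □

## 4 Convergence Analysis

### 4.1 From the Sample to a Nearby Distribution

Given $t>0$ and $\delta\in(0,1]$, choose $K\ge\max\{1,\max_X\|\nabla f\|\}$ and $r\in(0,\delta/(2K)]$ such that
$$\mathcal E_t[(\kappa-K)_+]\le\alpha K,\qquad\mathcal E_t[(\omega_{2r}-\delta/24)_+]\le\alpha\delta/24,\tag{6}$$
and such that $\|\nabla f(x)-\nabla f(y)\|\le\delta/12$ for $x,y\in X$ with $\|x-y\|\le2r$. Lemma 2.1(i) makes this possible. Set
$$h:=\frac{\delta r}{12K},\qquad C(t,\delta):=2+\Big(1+\frac{2\operatorname{diam}X}{h}\Big)^n\Big(\frac6{(1-\alpha)h}\Big)^3.$$

**Theorem 4.1** *Let Assumption 2.1 hold, and let $t>0$, $\delta\in(0,1]$, $\gamma\in[0,1]$ and $N\ge1$. With probability at least $1-C(t,\delta)e^{-Nt}$, for every $z\in Z_N^\gamma$ there are $Q\in\mathcal Q_t$ and $z'\in Z_Q^{\gamma+\delta}$ with $\|z'-z\|\le\delta$.*

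The set of distributions under which a point is stationary need not be convex. The proof replaces it by convex sets that involve function values only.

*Proof* Suppose $\mathbb E_Q[(\kappa-K)_+]\le\alpha K$. If $x,y\in X$ and $s\ge\eta+K\|y-x\|$, then
$$(c(y,\xi)-s)_+\le(c(x,\xi)-\eta)_++(\kappa-K)_+\|y-x\|,$$
and therefore
$$H_Q(y,s)\le H_Q(x,\eta)+2(s-\eta).\tag{7}$$

*Step 1: finitely many convex sets.* Let $X_h\subset X$ be an $h$-net with at most $(1+2\operatorname{diam}X/h)^n$ points. The grid $G:=Kh\mathbb Z\cap[-3K/(1-\alpha),2K]$ has at most $6/((1-\alpha)h)$ points. Put $e_0:=4Kh=\delta r/3$.

For $(\bar x,\bar\eta,\tilde\eta,\bar a)\in X_h\times G^3$, consider the set $\mathcal C$ of admissible $Q$ with
$$H_Q(\bar x,\bar\eta)\le\gamma+e_0,\qquad H_Q(\bar x,\tilde\eta)\le\bar a+e_0,\tag{8}$$
$$\Pi\big(f(y)-f(\bar x),H_Q(y,s)-\bar a\big)+\gamma\|y-\bar x\|\ge-e_0\quad\text{for all }y\in X\cap B(\bar x,r),\ s\in\mathbb R.\tag{9}$$
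For fixed $(y,s)$, condition (9) is either void or a lower bound on $H_Q(y,s)$. By continuity, countably many pairs $(y,s)$ suffice. So Lemma 2.1(ii) applies to $\mathcal C$.

It follows that, outside an event of probability at most $C(t,\delta)e^{-Nt}$, both of the following hold:

- each of these sets that contains $P_N$ meets $\mathcal Q_t$;
- both inequalities (6) hold with $\mathbb E_N$ in place of $\mathcal E_t$.

Fix such a sample. In particular, $\mathbb E_N[\kappa]\le2K$.

*Step 2: $P_N$ lies in one of the sets.* Let $z=(x,\eta)\in Z_N^\gamma$, with $\lambda$ and $w=\alpha^{-1}\mathbb E_N[\theta\zeta]$ as in (5). Let $\hat\eta$ minimize $H_N(x,\cdot)$. Put $a:=\max\{\rho_N(x),-\gamma\}\in[-\gamma,\gamma]$, so that $\lambda a=\lambda\rho_N(x)$.

Choose $\bar x\in X_h$ within $h$ of $x$. By (2), we can choose points of $G$ with
$$\bar\eta-\eta\in[Kh,2Kh),\qquad\tilde\eta-\hat\eta\in[Kh,2Kh),\qquad\bar a-a\in[0,Kh).$$
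Then (7) shows that $P_N$ satisfies (8).

Let $y\in X\cap B(\bar x,r)$, so that $\|y-x\|\le2r$. We have $\alpha^{-1}\mathbb E_N[\theta\omega_{2r}]\le\delta/12$. By (4) and (5),
$$\begin{aligned}\Pi\big(f(y)-f(x),\rho_N(y)-a\big)&\ge(1-\lambda)(f(y)-f(x))+\lambda(\rho_N(y)-\rho_N(x))\\&\ge\big((1-\lambda)\nabla f(x)+\lambda w\big)^T(y-x)-\delta r/6\\&\ge-\gamma\|y-x\|-e_0/2.\end{aligned}$$
Replacing $(x,a)$ by $(\bar x,\bar a)$ costs at most $Kh+h\le e_0/2$. Since $H_N\ge\rho_N$, the measure $P_N$ satisfies (9). Hence some $Q\in\mathcal Q_t$ satisfies (8) and (9).

*Step 3: a stationary point under $Q$.* Let $x'$ minimize
$$\Phi(y):=\Pi\big(f(y)-f(\bar x),\rho_Q(y)-\bar a\big)+(\gamma+\delta)\|y-\bar x\|$$
on $X\cap B(\bar x,r)$. By (8), $\Phi(\bar x)\le e_0$. By (9), $\Phi(y)\ge-e_0+\delta\|y-\bar x\|$. Thus $\|x'-\bar x\|\le2r/3$, and $x'$ is a local minimizer on $X$.

Proposition 3.1(iii) gives the first condition of (5) at $x'$ with tolerance $\gamma+\delta$. If its multiplier is positive, it also gives
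$$\rho_Q(x')\ge\bar a+f(x')-f(\bar x)\ge-\gamma-Kr\ge-\gamma-\delta.$$
Put $\eta':=\bar\eta+K\|x'-\bar x\|$. By (7) and (8),
$$H_Q(x',\eta')\le\gamma+e_0+4Kr/3\le\gamma+\delta.$$
So $z':=(x',\eta')\in Z_Q^{\gamma+\delta}$. Finally,
$$\|z'-z\|\le(2r/3+h)+(2Kr/3+2Kh)\le2Kr\le\delta.\qquad\square$$

### 4.2 Exponential Rate of Convergence

For $A\subset X\times\mathbb R$ and $\gamma\ge0$, define
$$p_N^\gamma(A):=\mathrm{Prob}\{d(z,A)\le\gamma\text{ for some }z\in Z_N^\gamma\},$$
$$I_\gamma(A):=\inf\{\mathrm{KL}(Q):d(z,A)\le\gamma\text{ for some }z\in Z_Q^\gamma\}.$$
The function $\gamma\mapsto I_\gamma(A)$ is nonincreasing. Put $I(A):=\lim_{\gamma\downarrow0}I_\gamma(A)$.

**Theorem 4.2** *Let Assumption 2.1 hold, $\gamma\in[0,1]$ and $\delta\in(0,1]$.*

(i) *If $0<t<I_{\gamma+\delta}(A)$, then $p_N^\gamma(A)\le C(t,\delta)e^{-Nt}$ for all $N$.*

(ii) *If $\delta\le\gamma$, then $\liminf_NN^{-1}\ln p_N^\gamma(A)\ge-I_{\gamma-\delta}(A)$. If also $\kappa\le M$, $\alpha\le1/2$ and $\vartheta:=24M^2/(\alpha N\delta^2)<1$, then*
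$$p_N^\gamma(A)\ge\exp\Big(-\frac{NI_{\gamma-\delta}(A)+\ln2}{1-\vartheta}\Big).$$

(iii) *If $A$ is closed and disjoint from $Z^*$, then $I(A)>0$.*

*Proof* Part (i) is immediate from Theorem 4.1.

Part (ii). Let $\mathrm{KL}(Q)<\infty$, $z\in Z_Q^{\gamma-\delta}$ and $d(z,A)\le\gamma-\delta$. On the event $E_N$ of Proposition 3.2, we have $z\in Z_N^\gamma$. Apply Lemma 2.1(iii) and optimize over $Q$.

Part (iii). Suppose $I(A)=0$. Then there are $Q_k$ with $\mathrm{KL}(Q_k)\le1/k$ and $z_k=(x_k,\eta_k)\in Z_{Q_k}^{1/k}$ with $d(z_k,A)\le1/k$. Let $\lambda_k,w_k$ be as in (5).

The numbers $\mathbb E_{Q_k}[\kappa]$ are bounded. By (2), a subsequence of $(z_k,\lambda_k,w_k)$ converges to some $(z,\lambda,w)$, with $z=(x,\eta)\in A$. The functions $H_{Q_k}$ are equi-Lipschitz and converge pointwise to $H$. Hence
$$H(z)\le0,\qquad0\in(1-\lambda)\nabla f(x)+\lambda w+\mathcal N_X(x).$$
If $\lambda=0$, this says that $z\in Z^*$.

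If $\lambda>0$, then eventually $\rho_{Q_k}(x_k)\ge-1/k$. Passing to the limit in (4) gives
$$H(y,s)\ge w^T(y-x)-\alpha^{-1}\mathcal E_1[\omega_r]\,\|y-x\|\qquad(y\in U,\ \|y-x\|<r,\ s\in\mathbb R).$$
Taking $y=x$ shows that $H(z)=\rho(x)=0$. Since $\mathcal E_1[\omega_r]\to0$, the inequality also yields $(w,0)\in\partial H(z)$. So $w\in D(x)$, and again $z\in Z^*$. Both cases contradict $A\cap Z^*=\emptyset$. □

In particular, $N^{-1}\ln p_N^\gamma(A)\to-I_\gamma(A)$ for all but countably many $\gamma\in(0,1)$.

**Corollary 4.1** *Let Assumption 2.1 hold, $\epsilon>0$ and $A_\epsilon:=\{z\in X\times\mathbb R:d(z,Z^*)\ge\epsilon\}$. Then $I(A_\epsilon)>0$. For each $\beta\in(0,I(A_\epsilon))$ there is $C<\infty$ such that*
$$\mathrm{Prob}\{d(z,Z^*)\ge\epsilon\text{ for some }z\in Z_N^0\}\le Ce^{-N\beta}\quad\text{for all }N.$$
*The same holds for $p_N^\gamma(A_\epsilon)$ if $\gamma>0$ is small enough. No exponent $\beta>I(A_\epsilon)$ is valid for $p_N^\gamma(A_\epsilon)$, for any $\gamma\in(0,1]$.*

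*Proof* Use Theorem 4.2(iii), then (i) with small $\gamma$ and $\delta$, and then (ii) with $\delta=\gamma/2$. □

**Remark 4.1** This contains [1, Theorem 4.3]. There the multipliers lie in a fixed compact set, so the sampled points belong to $Z_N^0$ for some $\bar\lambda<1$, and our $Z^*$ is a subset of the true KKT set.

Alternatively, take $\bar\lambda=1$ and assume the constraint qualification $0\notin D(x)+\mathcal N_X(x)$ whenever $\rho(x)=0$. Then $Z^*$ is the true KKT set, and no bound on the sampled multipliers is needed.

### 4.3 The Exact Exponent for Exact KKT Points

The lower bounds above need a positive tolerance, because sampling can destroy a degenerate stationary point (Example 6.1). We now show that generically this does not affect the exponent. In this subsection $\bar\lambda=1$, and $S_Q$ denotes the set of $x$-components of the KKT points of (1).

**Assumption 4.1** $\nabla f$ is Lipschitz on $U$, and $\omega_r\le\kappa r$ for all $r>0$.

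For $\pi=(s,v,b)\in\mathbb R\times\mathbb R^n\times\mathbb R$, put $q_\pi(x):=\frac s2\|x\|^2+v^Tx+b$. *Problem $\pi$* is obtained by adding $q_\pi$ to $f$ and to every $c_i$. This adds $q_\pi$ to $\rho_Q$ and $\nabla q_\pi$ to $D_Q$. It preserves our assumptions, after enlarging $\kappa$ and $\sigma$.

**Lemma 4.1** *Let Assumptions 2.1 and 4.1 hold. Let $Q$ be admissible and $O$ relatively open in $X$, and suppose $X_Q^0\cap O\ne\emptyset$ for problem $\pi$. Then every neighborhood of $\pi$ contains a nonempty open set of parameters whose problems satisfy*
$$S_Q\cap O\neq\emptyset\qquad\text{and}\qquad Q^N\{S_N\cap O\ne\emptyset\}\to1.\tag{10}$$

*Proof* Let $\bar x\in X_Q^0\cap O$, with $\lambda,w$ as in (5). Suppose $\lambda=1$. Take $\lambda'<1$ close to $1$, and add $(1-\lambda')(w-\nabla f(\bar x))^T(x-\bar x)$ to the objective and the constraints. Then $\bar x$ is stationary with multiplier $\lambda'$. So we may assume $\lambda<1$ and, after renaming, $\pi=0$.

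*Step 1: a parametrization.* Choose $\ell$ such that $\ell-1$ exceeds both $(\mathbb E_Q[\kappa]+1)/\alpha$ and the Lipschitz constant of $\nabla f$. Each function $c(\cdot,\xi)+\kappa(\xi)\|\cdot\|^2/2$ is convex. By Proposition 3.1(i),
$$L(x,\mu;y,a):=(1-\mu)(f(x)-a)+\mu\rho_Q(x)+\tfrac\ell2\|x\|^2-y^Tx$$
is therefore $1$-strongly convex in $x\in X$ for $\mu\in[0,1]$. Let
$$V(y,a):=\min_{x\in X}\max_{\mu\in[0,1]}L(x,\mu;y,a),$$
and let $T(y,a)$ be the unique minimizer. Then $T$ is continuous, and $V$ is Lipschitz and nonincreasing in $a$. Also $\nabla_yV=-T$ wherever $V$ is differentiable.

Choose $\mu(y,a)$ so that $(T,\mu)$ is a saddle point. Adding the saddle inequalities for two arguments gives
$$(y-y')^T(T-T')+(a-a')(\mu-\mu')\ge0.$$
A monotone map from $\mathbb R^{n+1}$ to itself is differentiable almost everywhere, by Mignot's theorem [19]. Hence so is $T$.

For a parameter $\pi$, define the continuous map
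$$\Psi_\pi(y,a):=\Big(y-\ell T+\nabla q_\pi(T),\ \ V+y^TT-\tfrac\ell2\|T\|^2+q_\pi(T)\Big).$$
Its second component equals $\max\{f(T)-a,\rho_Q(T)\}+q_\pi(T)$. If $\Psi_\pi(y,a)=0$, then Proposition 3.1(iii), with $\varphi=\frac\ell2\|x\|^2-y^Tx$, shows that $T(y,a)$ is stationary for problem $\pi$.

If moreover
$$V(y,a+1)<V(y,a),\tag{11}$$
then the multiplier is below $1$, so we have a KKT point. Indeed, suppose the multiplier is $1$. By (4) and convexity, $T$ minimizes $L(\cdot,1;y,a)$, with value $V(y,a)$. This function does not depend on $a$, so $V(y,a+1)\ge V(y,a)$, contrary to (11).

*Step 2: a nondegenerate zero.* Put $\bar y:=\ell\bar x$ and $\bar a:=f(\bar x)$. By (4), (5) and convexity, $(\bar x,\lambda)$ is a saddle point of $L(\cdot,\cdot;\bar y,\bar a)$. Thus $T(\bar y,\bar a)=\bar x$ and $\Psi_0(\bar y,\bar a)=0$. Also
$$V(\bar y,\bar a-d)\ge V(\bar y,\bar a)+(1-\lambda)d\qquad(d>0).$$
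Since $V$ is Lipschitz and $\lambda<1$, we have $\partial V/\partial a<0$ on a set of positive measure in every neighborhood of $(\bar y,\bar a)$.

Pick such a point $u_0$ close to $(\bar y,\bar a)$, at which $T$ and $V$ are differentiable and $T(u_0)\in O$. Pick a small $s$ for which $\mathrm{Id}-(\ell-s)\nabla_yT(u_0)$ is invertible. This is possible because the determinant is a polynomial in $s$ equal to $1$ at $s=\ell$. Now choose $v,b$ so that $\pi_0:=(s,v,b)$ satisfies $\Psi_{\pi_0}(u_0)=0$. By continuity, $\pi_0$ can be made arbitrarily small.

The differential of the second component at $u_0$ is
$$\frac{\partial V}{\partial a}\,da+\big(y-\ell T+\nabla q_{\pi_0}(T)\big)^TdT=\frac{\partial V}{\partial a}\,da.$$
So the Jacobian $J$ of $\Psi_{\pi_0}$ at $u_0$ is block triangular and invertible.

*Step 3: persistence.* Choose $d>0$ so that, on $B:=B(u_0,d)$, we have $T\in O$, inequality (11), and
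$$\|J^{-1}\Psi_{\pi_0}(u)-(u-u_0)\|\le d/2.$$
Every continuous $\Psi$ with $\max_B\|J^{-1}(\Psi-\Psi_{\pi_0})\|<d/2$ has a zero in $B$, by Brouwer's theorem applied to $u\mapsto u-J^{-1}\Psi(u)$. This covers $\Psi_{\pi'}$ for all $\pi'$ in an open neighborhood of $\pi_0$, and gives the first half of (10).

Now sample from $Q$. With probability tending to one, $\mathbb E_N[\kappa]\le\mathbb E_Q[\kappa]+1$, and then Step 1 applies to $P_N$ with the same $\ell$. Proposition 3.2 and the common Lipschitz constant give $\max_X|\rho_N-\rho_Q|\to0$ in probability. The sampled versions of $V$ and $T$ satisfy
$$|V_N-V|\le\max_X|\rho_N-\rho_Q|,\qquad\|T_N-T\|^2\le2\max_X|\rho_N-\rho_Q|,$$
the latter by strong convexity. So, with probability tending to one, the sampled $\Psi_{\pi'}$ has a zero in $B$ at which $T_N\in O$ and $V_N$ satisfies (11). □

**Theorem 4.3** *Let Assumptions 2.1 and 4.1 hold. There is a meagre set $\mathcal M\subset\mathbb R^{n+2}$ such that, for every problem $\pi\notin\mathcal M$ and all but countably many $\epsilon>0$,*
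$$\lim_{N\to\infty}\frac1N\ln\mathrm{Prob}\{d(x,S_P)\ge\epsilon\text{ for some }x\in S_N\}=-\beta^*(\epsilon),$$
*where*
$$\beta^*(\epsilon):=\inf\{\mathrm{KL}(Q):d(x,S_P)\ge\epsilon\text{ for some }x\in S_Q\}\in(0,\infty].$$

*Proof* Let $O$ range over a countable base of $X$, and $t$ over the nonnegative rationals. Let $\mathcal U(O,t)$ be the interior of the set of parameters for which (10) holds with some $Q\in\mathcal Q_t$. Let $\mathcal M$ be the union of the boundaries of these open sets. Each boundary is nowhere dense, so $\mathcal M$ is meagre. Fix $\pi\notin\mathcal M$. Then
$$\pi\in\operatorname{cl}\mathcal U(O,t)\quad\Longrightarrow\quad\pi\in\mathcal U(O,t).\tag{12}$$

Lemma 4.1 with $Q=P$, together with (12) for $t=0$, shows that $S_P$ is dense in $X^*$. Hence $B_\epsilon:=\{x\in X:d(x,S_P)\ge\epsilon\}$ is closed and disjoint from $X^*$. The function $\beta(\epsilon):=I(B_\epsilon\times\mathbb R)$ is nondecreasing. Writing $p_N$ for the probability in the statement, Theorem 4.2 gives
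$$0<\beta(\epsilon)\le\beta^*(\epsilon),\qquad\limsup_NN^{-1}\ln p_N\le-\beta(\epsilon).$$

Let $\epsilon'>\epsilon$, and let $t>\beta(\epsilon')$ be rational. There are $Q_k\in\mathcal Q_t$ and $x_k\in X_{Q_k}^{1/k}$ with $d(x_k,B_{\epsilon'})\le1/k$. Along a subsequence, all $x_k$ lie in one basic set $O\subset B_\epsilon$.

Each $x_k$ is exactly stationary under $Q_k$ for some parameter $\pi_k\to\pi$. To see this, change $v$ to cancel the residual vector in (5). Then change $b$ so that the constraint value at $x_k$ becomes $0$ if $\lambda>0$, and is lowered by $1/k$ if $\lambda=0$.

By Lemma 4.1, $\pi_k\in\operatorname{cl}\mathcal U(O,t)$. So $\pi\in\mathcal U(O,t)$ by (12). Now (10) and Lemma 2.1(iii) give
$$\beta^*(\epsilon)\le t,\qquad\liminf_NN^{-1}\ln p_N\ge-t.$$
The theorem follows at every $\epsilon$ where $\beta$ is right continuous, and so at all but countably many. □

## 5 Explicit Exponent and Sample Size

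In this section $\alpha\le1/2$. For $\tau\in(0,1)$, put $\beta_\alpha(\tau):=\mathrm{kl}((1-\tau)\alpha\|\alpha)$. With $g(s):=1/(s(1-s))$, Taylor's formula gives
$$\mathrm{kl}(q\|p)=\int_p^q(q-s)g(s)\,ds.\tag{13}$$
This and the bound of relative entropy by $\chi^2$-divergence yield $\alpha\tau^2/2\le\beta_\alpha(\tau)\le2\alpha\tau^2$.

Let $\Delta$ be either of the following numbers:

(a) a common bound on $|c(x,\xi)-c(x,\xi')|$ and $\|\nabla_xc_i(x,\xi)-\nabla_xc_j(x,\xi')\|$ over $x\in X$ and all $i,j,\xi,\xi'$;

(b) $2\sigma(3+\ln(2/(\alpha\tau)))$, which is available for unbounded data too.

**Lemma 5.1** *If $\mathrm{KL}(Q)\le\beta_\alpha(\tau)$, then $X_Q^\gamma\subset X_P^{\gamma+\tau\Delta}$ for every $\gamma\ge0$.*

*Proof* Let $p,q\in[0,\alpha]$ and $d:=|p-q|$. Since $g$ decreases on $(0,1/2]$, the integral (13) is smallest when the interval is $[\alpha-d,\alpha]$ and the weight $|q-s|$ increases along it. Thus $\mathrm{kl}(q\|p)\ge\mathrm{kl}(\alpha-d\|\alpha)$, and
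$$p,q\in[0,\alpha],\quad\mathrm{kl}(q\|p)\le\beta_\alpha(\tau)\quad\Longrightarrow\quad|p-q|\le\alpha\tau.\tag{14}$$

Let $\theta$ be a tail weight for $Q$ at $x$, and let $\theta'$ be a nested tail weight for $P$ from Lemma 3.1. Consider the probability measures $\nu:=\theta Q/\alpha$ and $\nu':=\theta'P/\alpha$. For a measurable set $E$, let $q$ and $p$ be the expectations of $\min\{\theta,\theta'\}\mathbf 1_E$ under $Q$ and $P$. Both are at most $\alpha$, and $\mathrm{kl}(q\|p)\le\mathrm{KL}(Q)$ by the data processing inequality.

If $\theta\le\theta'$, then $\alpha(\nu-\nu')(E)\le q-p$. If $\theta'\le\theta$, then $\alpha(\nu'-\nu)(E)\le p-q$. The positive and negative parts of $\nu-\nu'$ have equal mass, so by (14) this mass is at most $\tau$.

It now suffices to show $\|\int Y\,d(\nu-\nu')\|\le\tau\Delta$ for $Y=c(x,\cdot)$ and for any selection $Y=\zeta$. In case (a) this is immediate.

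In case (b), put $a:=\ln(2/(\alpha\tau))$. By (3),
$$\mathbb E_Q[(\kappa/\sigma-a)_+]\le\beta_\alpha(\tau)+\ln(1+2e^{-a})\le3\alpha\tau,$$
and the same holds under $P$. The two parts of $\nu-\nu'$ are dominated by $Q/\alpha$ and $P/\alpha$. So the integral of $\kappa$ against each is at most $\sigma\tau(a+3)$. □

We say that the *linear error bound* holds with constant $\mu\ge1$ if
$$d(x,X^*)\le\mu\gamma\quad\text{for all }\gamma\ge0\text{ and }x\in X_P^\gamma.\tag{15}$$

**Theorem 5.1** *Let Assumption 2.1 hold, and let $\alpha\le1/2$, $\tau\in(0,1)$, $\delta\in(0,1]$ and $\gamma\in[0,1]$. With probability at least $1-C(\beta_\alpha(\tau),\delta)e^{-N\beta_\alpha(\tau)}$, every point of $X_N^\gamma$ is within $\delta$ of $X_P^{\gamma+\delta+\tau\Delta}$.*

*If (15) holds, every such point is within $\delta+\mu(\gamma+\delta+\tau\Delta)$ of $X^*$. In particular, under (15), in case (a) and for $0<\epsilon<\mu\Delta$,*
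$$\limsup_{N\to\infty}\frac1N\ln\mathrm{Prob}\{\mathbb D(X_N^0,X^*)\ge\epsilon\}\le-\beta_\alpha\Big(\frac\epsilon{\mu\Delta}\Big).\tag{16}$$

*Proof* Combine Theorem 4.1 and Lemma 5.1. For (16), take $\gamma=0$, $\tau<\epsilon/(\mu\Delta)$ and $\delta$ small. Then let $\tau$ increase to $\epsilon/(\mu\Delta)$. □

**Corollary 5.1** *Let $\alpha\le1/2$, and let Assumptions 2.1 and 4.1 hold with $\kappa\equiv M$. Suppose that $\nabla f$ is bounded by $M$ and $M$-Lipschitz on $X$, and that (15) holds. For $\epsilon,p\in(0,1)$, we have $\mathrm{Prob}\{\mathbb D(X_N^0,X^*)\ge\epsilon\}\le p$ whenever*
$$N\ge\frac{32\mu^2M^2}{\alpha\epsilon^2}\Big[(n+3)\ln\Big((13+2\operatorname{diam}X)\Big(\frac{192\mu M}{\epsilon}\Big)^2\Big)+\ln\frac1p\Big].$$

*Proof* Take $\Delta=2M$, $\tau=\epsilon/(4\mu M)$, $\delta=\epsilon/(8\mu)$, $K=M$ and $r=\delta/(48M)$. The requirements on $K$ and $r$ hold, and $\delta+\mu(\delta+\tau\Delta)<\epsilon$. Moreover, $h=(\epsilon/(192\mu M))^2$ and $C\le((13+2\operatorname{diam}X)/h)^{n+3}$. Use $\beta_\alpha(\tau)\ge\alpha\tau^2/2$. □

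The bound does not depend on the number $m$ of constraints or on the dimension of $\xi$.

## 6 Examples

Throughout this section, $\bar\lambda=1$ and $\alpha\le1/2$.

**Example 6.1** (The set $\mathcal M$ cannot be omitted) Let $x=(u,v)\in[-1,1]\times[0,1]$, $f=-u$ and $c=u+\xi(3v^2-2v^3)$, with $\xi$ uniform on $[-1/8,1/8]$. Let $k_Q$ be the CVaR of $\xi$ under $Q$.

If $k_Q\ne0$, then $S_Q=\{(0,0),(-k_Q,1)\}$. This applies to $P$, and almost surely to $P_N$. So the probability in Theorem 4.3 is zero for $\epsilon>1/4$. However, a uniform law $Q$ on a suitable subinterval has $k_Q=0$, and then $(0,1/2)\in S_Q$. Hence $\beta^*(\epsilon)<\infty$ for all $\epsilon\le1/2$.

**Example 6.2** (The exponent in (16) is attained) Let $X=[-2,0]$, $f=-x$ and $c=x+\xi$, with $\xi$ Bernoulli of mean $\alpha$. Then $\rho(x)=x+1$ and $X^*=\{-1\}$. For $\gamma<1$, condition (5) forces $x<0$, hence $\lambda>0$, hence $|x+1|\le\gamma$. So we can take $\mu=\Delta=1$.

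The only sampled stationary point is $-\min\{1,\mathbb E_N[\xi]/\alpha\}$. For $0<\epsilon<1$, its error is at least $\epsilon$ exactly when $\mathbb E_N[\xi]\le(1-\epsilon)\alpha$. By Cramér's theorem, equality holds in (16).

**Example 6.3** (The sample size has optimal order) Let $n\ge3$ and $0<\epsilon\le1/16$. We construct a problem satisfying the hypotheses of Corollary 5.1, with $M=16$, $\mu=10$ and $\operatorname{diam}X<5$, such that for every $N$
$$\mathrm{Prob}\{\mathbb D(X_N^0,X^*)\ge\epsilon\}\ge\tfrac1{64}\min\big\{1,\ (4\epsilon)^{-(n-2)/2}e^{-64\alpha N\epsilon^2}\big\}.\tag{17}$$
For $p<1/64$, confidence $1-p$ therefore requires
$$N\ge\frac1{64\alpha\epsilon^2}\Big[\frac{n-2}2\ln\frac1{4\epsilon}+\ln\frac1{64p}\Big].$$

*Construction.* Let $x=(u,v,y)\in[-3,0]\times[-1,1]\times\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^{n-2}$, and let $f=-u$. Take a maximal $2\sqrt\epsilon$-separated set $y_1,\dots,y_J$ in $\mathbb B$. Comparing volumes gives $J\ge(4\epsilon)^{-(n-2)/2}$.

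The bumps $\phi_j(y):=\epsilon(1-\|y-y_j\|^2/\epsilon)_+^2$ are positive on disjoint sets and have $8$-Lipschitz gradients. Put $\phi:=\sum_j\phi_j$. Let $\xi=(\chi,s_1,\dots,s_J)$ have independent components, with $\chi$ Bernoulli of mean $\alpha/2$ and the $s_j$ uniform signs. Define
$$c_{1,2}(x,\xi):=u+\tfrac12v^2+\chi\Big(2\pm\Big(v+\sum_js_j\phi_j(y)\Big)-\phi(y)\Big).$$
On a small neighborhood $U$ of $X$, the values, the gradients and the Lipschitz constants of the gradients are at most $16$.

*The true problem.* The random term in $c$ is nonnegative and vanishes with probability $1-\alpha/2$. Hence
$$\rho(x)=u+1+\tfrac12v^2+\tfrac12(|v|-\phi(y))_+.$$
The points of $X_0:=\{(-1,0)\}\times\mathbb B$ are global solutions, and so are stationary.

Let $x\in X_P^\gamma$ with $\gamma\le1/4$. Then $u<0$. By (4), each $w\in D(x)$ has $w_u=1$ and $w_v\operatorname{sign}v\ge|v|$. The $u$-component of (5) gives $\lambda\ge3/8$, and the $v$-component then gives $|v|\le3\gamma$. Since $|\rho(x)|\le\gamma$, we get $|u+1|\le4\gamma$. So $d(x,X_0)\le5\gamma$. For $\gamma>1/4$, we have $d(x,X_0)\le\sqrt5\le10\gamma$. Thus $X^*=X_0$ and (15) holds with $\mu=10$.

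*The sampled problem.* Put $k:=\sum_i\chi^i$ and $m_j:=(\alpha N)^{-1}\sum_i\chi^is_j^i$. By Markov's inequality, $k\le\alpha N$ with probability at least $1/2$. In that case $\rho_N=u+2k/(\alpha N)+W(v,y)$, where
$$W(v,y):=\tfrac12v^2+\frac1{\alpha N}\sum_i\chi^i\Big(\Big|v+\sum_js_j^i\phi_j(y)\Big|-\phi(y)\Big).$$
Global solutions then exist and belong to $X_N^0$. If $k\le\alpha N/4$, then $W(0,y)=0$ shows that they have $u\ge-1/2$, so their error exceeds $\epsilon$.

Suppose $\alpha N/4<k\le\alpha N$, and put $m^*:=\max_j|m_j|\le1$. For a sign $s$ and $b\ge0$, the number $|v+sb|-b$ is at least $s$ times the projection of $v$ on $[-b,b]$, with equality if $|v|\le b$. Therefore
$$W(v,y)\ge\tfrac12v^2-m^*\min\{|v|,\epsilon\}.$$
If $m^*\ge\epsilon$, the right-hand side is minimal only at $|v|=\epsilon$. That minimum lies in $[-\epsilon,0)$ and is attained by $W$ at some $y_j$. The bounds on $u$ are then inactive, so every global solution has $|v|=\epsilon$.

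*The probability.* Condition on the $\chi^i$. The $m_j$ are independent, and $m_j\ge\epsilon$ if the corresponding $k$ signs sum to at least $4\epsilon k$.

Give each sign probability $q=(1+4\epsilon)/2$ of being positive. Under this law the event has probability at least $1/4$. Indeed, a $\mathrm{Bin}(k,q)$ variable reaches its mean with probability above $1/4$ when $q>1/k$ [22], and the case $k=1$ is trivial. Since $\mathrm{kl}(q\|1/2)\le16\epsilon^2$, Lemma 2.1(iii) shows that the actual conditional probability is at least $p_0:=e^{-64\alpha N\epsilon^2}/16$.

The probability in (17) is therefore at least $\frac12(1-(1-p_0)^J)\ge\frac14\min\{1,Jp_0\}$, which proves (17).

## 7 Concluding Remarks

Under exponential moment conditions, stationary points of the sampled CVaR problem converge exponentially fast without any calmness assumption. The rate is governed by the least relative entropy needed to create a distant, nearly stationary point.

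The results have three limits. Theorem 4.3 and Sect. 5 concern the decision $x$ only, whereas Theorems 4.1 and 4.2 also cover the auxiliary variable $\eta$. The exceptional set in Theorem 4.3 is meagre, but we have not shown that it has Lebesgue measure zero. Finally, the proofs use the one-sided inequality (4), so they do not cover the DC-approximation of [1, Sect. 5].

## Appendix

*Proof of Lemma 2.1* We use the Donsker–Varadhan inequality, the data processing inequality and the chain rule for relative entropy; see [23].

Part (i). For bounded $Y$, (3) is the Donsker–Varadhan inequality. Applying it to truncations of $\kappa$ gives $\mathbb E_Q[\kappa]\le\sigma(\mathrm{KL}(Q)+\ln2)$. Truncation then extends (3) to $\mathcal Y$.

We have $\omega_r\downarrow0$ pointwise. So Assumption 2.1(b), dominated convergence and (3) give $\limsup_{r\downarrow0}\mathcal E_t[\omega_r]\le t/s$ for every $s>0$. For the last claim, apply (3) to $\pm Y$, let $k\to\infty$, and then let $s\downarrow0$.

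Part (ii). This is Csiszár's argument [17]. Suppose $E:=\{P_N\in\mathcal C\}$ has probability $p>0$. By symmetry, all sample points have the same conditional law $Q\le P/p$ given $E$. Then $\mathbb E_Q[Y]=\mathbb E[\mathbb E_N[Y]\mid E]$, so $Q\in\mathcal C$ and $\mathrm{KL}(Q)>t$.

The conditional joint law has relative entropy $\ln(1/p)$ with respect to the product measure $P^N$. This is at least the sum $N\,\mathrm{KL}(Q)$ of the relative entropies of its marginals. Hence $p\le e^{-Nt}$.

Part (iii). By data processing,
$$N\,\mathrm{KL}(Q)\ge\mathrm{kl}\big(Q^N(E)\,\|\,P^N(E)\big)\ge Q^N(E)\ln\frac1{P^N(E)}-\ln2.\qquad\square$$
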